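# What It Takes to Learn Deterministic Büchi and Co-Büchi Automata in Deterministic Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin's algorithm learns DFAs in deterministic polynomial time. We determine what the same guarantee requires for deterministic Büchi and co-Büchi automata (DBAs and DCAs) when equivalence queries are kept cheap: conjectures are history-deterministic co-Büchi automata (complemented, for DBAs) whose number of states is polynomial in that of the target.

We prove that such a learner exists, uniformly for all alphabets, if and only if the following problem can be solved in deterministic polynomial time for some ε > 0. Given a square Boolean matrix with t distinct rows, find a sequence of 1-entries that no automaton with t^ε states can read without also admitting a 0-entry. A random sequence solves this problem, and Nisan's generator solves it in quasi-polynomial time. We leave open whether deterministic polynomial time suffices.

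## 1 Introduction

In the framework of [Angluin, 1987], a learner identifies an unknown language by putting two kinds of question to an oracle. A membership query concerns one word. An equivalence query submits a conjecture automaton and is answered by "yes" or by a counterexample (CEX). For DFAs, a deterministic learner succeeds in polynomial time, and its conjectures never outgrow the target. Weak ω-automata also have a deterministic polynomial-time learner [Maler and Pnueli, 1995].

For richer ω-automata, Li, Schewe and Tang [2024] point out that the oracle's work matters too. They give a deterministic learner for DBAs and DCAs whose equivalence queries can be decided in NL. Its running time is polynomial in the size of a canonical family of DFAs, which can be exponentially larger than the target automaton.

Can a deterministic learner with cheap equivalence queries be polynomial in the target itself? We show that this question is equivalent to an explicit construction problem that mentions neither queries nor infinite words.

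A typical instance is the following. An automaton reads pairs x₁y₁x₂y₂… of ℓ-bit strings and must stop whenever xᵢ = yᵢ. With only 2^{εℓ} states, it has to compare fingerprints, although it may choose each fingerprint according to what it has read. The task is to list *unequal* pairs on which every such automaton stops. We call such a list a *hard word*. Random lists of length 2^{O(ℓ)} are hard, but we know no deterministic way to produce one in that time.

Our main result concerns learners whose conjectures are history-deterministic co-Büchi automata with polynomially many states. These include DCAs, and in a normal form their equivalence problem is still in NL. **A deterministic polynomial-time learner of this kind exists if and only if hard words can be constructed in deterministic polynomial time.** The larger part of the proof is a learning algorithm that is deterministic and polynomial apart from its requests for hard words.

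**Related work.** Polynomial-time learnability of deterministic ω-automata is raised as an open question in [Angluin and Fisman, 2022], and [Bohn et al., 2025] surveys the known learners. The polynomial learner of [Michaliszyn and Otop, 2022] needs additional queries about the target's structure. Our conjectures use the normal form of [Kuperberg and Skrzypczak, 2015; Abu Radi and Kupferman, 2022].

Several ideas are borrowed. Our anchors play the role of the pointed pairs in the passive learner of [Löding and Walukiewicz, 2025]. Extending a word when a table grows too large comes from the randomised homing-sequence algorithm of [Rivest and Schapire, 1993]. Pumping a loop to expose an error in the leading automaton follows [Li et al., 2024]. Running a learner against a language outside its class underlies the certificates of [Hellerstein et al., 1996] and the explicit hard functions of [Klivans et al., 2013].

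## 2 Preliminaries

A *lasso* is a word uv^ω with v nonempty. Membership queries and CEXs are lassos. We describe everything for co-Büchi languages; a DBA language is learned through its complement.

**Transition systems.** A transition system (TS) is deterministic and may be partial. We write p·x for the state reached from p on x, and say that p *reads* x if it exists. A state reads an infinite word if it reads all its prefixes. For a complete TS M with an initial state, M(u) is the state reached on u. A DCA is such a TS with a set of rejecting transitions, which an accepting run takes only finitely often.

**Definition 1.** A *family* (M, P, λ) consists of a complete *leading* TS M with an initial state, a *progress* TS P, and a map λ: P → M with λ(p·a) = λ(p)·a whenever p·a exists. We say that p lies *over* λ(p). The family accepts w if w = uw′ and some state over M(u) reads w′. Its *size* is max(|M|, |P|).

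An n-state DCA is a family of size n: obtain P by deleting the rejecting transitions. Families are a normal form for history-deterministic co-Büchi automata, with polynomial-time translations both ways [Kuperberg and Skrzypczak, 2015; Abu Radi and Kupferman, 2022]. Our proofs use only Definition 1.

**Equivalence queries.** To compare two families, take the product P₁ × M₂, restricted to pairs (p, c) for which (λ₁(p), c) is reachable in M₁ × M₂. Call (p, c) *covered* if some state of P₂ over c reads the labels of all paths from (p, c) within its strongly connected component. Being covered propagates through a component. If all pairs on cycles are covered, the first language is included in the second.

Otherwise, start from an uncovered pair (p, c) on a cycle. Staying in its component, extend a path so that the states over c fail to read it, one after another, and return to (p, c). This gives a loop g of polynomial length. For u reaching (λ₁(p), c), only the first family accepts ug^ω. Since NL is closed under complement, we obtain the following.

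**Lemma 1.** *Equivalence of families is in NL, and a CEX can be computed in polynomial time.*

**Definition 2.** A learner is *efficient* if it stops only on the answer "yes" and, for every alphabet Σ and every target of unknown size n:

- its conjectures are families of size polynomial in n alone;
- the time used so far is always polynomial in n, |Σ| and the length m of the longest CEX received.

**Hard words.** Let Γ be an alphabet, ℓ ≥ 1 and t = |Γ|^ℓ ≥ 4. A *block* is a word in Γ^{2ℓ}.

**Definition 3.** A *table* with t rows is a set K of blocks, given as a t × t matrix, whose rows {y ∈ Γ^ℓ : xy ∈ K}, for x ∈ Γ^ℓ, are pairwise distinct. An *N-reader* is a TS with an initial state and at most N states such that every sequence of blocks it reads belongs to K\*. A word in K\* is *N-hard* if no N-reader reads it.

The construction problem is expressed by the following statement.

> **(H)** For some integer C ≥ 2, a deterministic polynomial-time algorithm maps every table with t rows to a ⌊t^{1/C}⌋-hard word.

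Suppose t ≥ N + 2, and let p be a state that an N-reader reaches on a sequence of blocks. Then p fails to read some block of K. Otherwise it would read the indices of N + 1 nonempty rows. Two of these would lead to the same state, and a column on which they differ would yield a readable block outside K.

A fixed reader therefore reads k random blocks of K with probability at most (1 − t⁻²)^k. There are at most N(N+1)^{N|Γ|} readers, so polynomially many random blocks form a hard word with high probability.

Alternatively, draw O(t² log 4N) blocks, each from O(log t) bits, so that a fixed state p as above reads them all with probability at most 1/(4N). This event is decided by a read-once branching program of size poly(t). Take a generator that fools such programs with error 1/(4N). For each reader, some seed gives a sequence that none of these states reads. Hence the concatenation over all seeds is hard. The generator of [Nisan, 1992] has seeds of length O(log² t).

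**Lemma 2.** *Let t ≥ N + 2. An N-hard word can be found with probability 1 − δ in time poly(t, log(1/δ)), and deterministically in time t^{O(log t)}.*

## 3 Outline of Our Algorithm

The learner guesses a bound n on the size of the target and sets N = n² and t = (2N)^C, where C ≥ 2 is a constant. It may request a 2N-hard word for a table with t rows. In Sections 3–6 we assume that the guess is correct: the target language L has a family (M\*, P\*, λ\*) of size at most n.

**The leading TS.** The learner maintains M in an observation table whose experiments are lassos. Suppose M(u) = M(u′), but L contains exactly one of uv^ω and u′v^ω. Then u or u′ disagrees with its representative, and the usual prefix analysis adds a state to M [Li et al., 2024, Sect. 5]. Representatives have distinct residual languages, so |M| ≤ n.

**Witnesses.** For the analysis, let G = P\* × M, which has at most N states. A word u *fits* the state (q, c) if M\*(u) = λ\*(q) and M(u) = c. If u fits p and p reads x, then ux fits p·x.

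A *witness* is a pair (u, g) with g nonempty, M(u) = M(ug) and ug^ω ∈ L. One membership query checks this.

Given a witness, some state q over some M\*(ugⁱ) reads g^ω. The states q·g^k eventually repeat with a period of at most n. Their images under λ\* run through the cycle on which the states M\*(ug^k) settle, and this cycle contains M\*(ugⁿ). This proves the second part of the next lemma. The first is immediate.

**Lemma 3.** *If u fits p and a nonempty word g labels a cycle at p, then (u, g) is a witness. Conversely, for every witness (u, g), some power g^h with 1 ≤ h ≤ n labels a cycle at a state that ugⁿ fits.*

We fix one such cycle for each witness. The learner does not know it.

**Live routes.** A *route* is a nonempty word together with a start state in M. A witness (u, g) is a witness *for* the route w if M(u) is its start state and w is a prefix of g.

The learner keeps a set R of pairs of words, initially empty. The test Live(w) succeeds if (u, wr) is a witness for w for some (u, r) ∈ R. We then call w *live*. Its *run* is the initial part, labelled w, of the cycle of the first such witness.

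**Rounds.** During a *round*, M and R are fixed. The learner records all answers of Live and all witnesses returned to it. A *segment* is a path in G that follows the cycle of one recorded witness, possibly going round several times.

**Definition 4.** A negative answer to Live(w) is *refuted* if w labels a concatenation of at most three segments, beginning at a state whose M-component is the start state of w.

A round ends in one of three ways:

1. The oracle answers "yes", and the learner stops.
2. M is refined, and R is emptied.
3. The round *aborts*, and R is repaired.

We will show that every aborted round contains a refuted answer, and that at most N² repairs are needed for each M.

## 4 From Refuted Answers to Repairs

Each repair builds a new witness out of old ones. To prevent exponential growth, we need to shorten witnesses. Deleting loops is not enough: the cycle in Lemma 3 may traverse g several times, and a factor need not be a loop in all the traversals. We therefore allow the period to grow while reducing an average.

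**Shortening.** Let (u, wy) be a witness for w. Put D = |y| and k₀ = N(ND + 1). A *lap* is a word wy′ with |y′| ≤ D that loops in M on the start state of w. We call y′ its *tail*.

We maintain a witness (u, g), where g = b₁…b_k consists of k ≤ k₀ laps. Let μ be their mean tail length, and extend the sequence b₁, b₂, … periodically. A *slice* is a pair

(ugⁿb₁…bᵢ, bᵢ₊₁…bⱼ), where 0 ≤ i < nk and i < j ≤ i + k₀.

Try every slice and every deletion of one nonempty factor from one of its tails. If the result is a witness consisting of laps with mean tail length below μ, continue with that witness. There are at most k₀(k₀D + 1) possible means, so this process stops after polynomially many steps.

Consider the final witness. Let pᵢ be the state on its cycle after i laps, and let

hᵢ = (total tail length of b₁, …, bᵢ) − iμ.

The sequence hᵢ is periodic. Choose i₀ where it is maximal. We claim that there are i₀ ≤ i < j ≤ i₀ + k₀ with pᵢ = pⱼ and hⱼ − hᵢ < 1.

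Suppose not. Then, within this window, h increases by at least 1 between any two visits to the same state. A new minimum of h can thus occur only at a first visit. Each lap lowers h by at most D, so all values lie between h_{i₀} − ND and h_{i₀}. Each state is therefore visited at most ND + 1 times. This accounts for only k₀ of the k₀ + 1 positions, a contradiction.

After shifting i and j by a multiple of the cycle length, they define a slice that labels a cycle in G. Its total tail length is below (j − i)μ + 1. If some tail had length at least N, it would contain a loop of G. By Lemma 3, deleting that loop would give a witness with mean below μ, so the process would not have stopped.

All tails in this slice are thus shorter than N. Between two of its lap boundaries there is a cycle of at most N laps, which is again a slice and a witness. We find such a witness by trying all slices.

**Lemma 4.** *From a witness (u, wy) for w, one can compute in polynomial time a witness (u′, g) for w with |g| ≤ N(|w| + N) and |u′| ≤ |u| + poly(n, |w|, |y|).*

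We call (u′, g) a *short witness*.

**Repair.** Suppose that the answer for w is refuted. Each of its segments can be undone by continuing round its own cycle. Hence wy₃y₂y₁ labels a cycle in G, where each yᵢ is a possibly empty factor of gᵢ^{n+1} for a recorded witness (uᵢ, gᵢ). The first state of this cycle is fitted by a prefix of u₁g₁^{2n}.

Polynomially many membership queries therefore find a witness for some route w that is not live. Compute a short witness (u, g) for w, write g = wr, and add to R the pairs

(ugⁿ, rgʲ), for 0 ≤ j < n.

Say that (u′, r′) *serves* (p, p′) if u′ fits p and p′·r′ = p. By Lemma 3, one of the new pairs serves (p, p·w), where p is the first state of the cycle of (u, g). No old pair did, since w would then have been live. There are at most N² pairs of states.

**Lemma 5.** *If a round contains a refuted answer, R can be repaired in time polynomial in n and the size of the record. For a fixed M, at most N² repairs occur.*

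## 5 The Family Learner

A round maintains an ordered list X of words called *connectors*, and a list of *anchors*. Both are initially empty. Whenever a connector is added, all anchors are discarded and the learner resumes with an equivalence query. We call the time between two additions an *epoch*.

**Anchors and conjectures.** An anchor is a live route z. It begins as a *seed* and may later be extended on the right. For each anchor we run the DFA learner of [Rivest and Schapire, 1993] on the language

L_z = {x : zx is live}.

This learner keeps access words whose rows, over a set of experiments, are pairwise distinct. Each CEX contributes one of its suffixes as an experiment and produces at least one new row. These properties hold for any language. As soon as there are t rows, we *sharpen* the anchor as described below. Otherwise we have a DFA with fewer than t states.

Take the reachable product of this DFA with M, starting M at the end of z, and retain the states whose DFA component is accepting. The disjoint union of these systems over all anchors is the progress TS of our conjecture, and λ is the projection to M. There will be at most N anchors in a conjecture, so its size is at most Ntn.

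**Connectors.** For routes y and w, the route yxw is *defined* if yx ends in the start state of w. The procedure Link(y, w) returns the first x ∈ X for which yxw is defined and live, and fails if there is none.

Suppose Link(y, w) has failed, but we know a word x for which yxw is defined and live. To *add a connector*, delete nonempty factors from x, one at a time, as long as some deletion keeps yxw defined and live. Abort if finally |x| ≥ N. Otherwise append x to X, and abort if |X| > N².

In the first kind of abort, the run of yxw repeats a state within x. Deleting that loop gives a route that was answered negatively and labels two segments.

In the second, associate with each connector xₖ the states just before and after it in the run of yₖxₖwₖ. Two connectors xⱼ and xₖ, with j < k, have the same pair of states. Then yₖxⱼwₖ labels three segments and was answered negatively by Link(yₖ, wₖ). In both cases an answer is refuted.

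**Sharpening.** This is the only place where hard words are used. Let s₁, …, s_t be the access words of z. Let e₁, …, e_t be its experiments, repeated if there are fewer than t. Over Γ = {1, …, t}, with ℓ = 1, form the table

K = {ij : zsᵢeⱼ is live}.

> **Algorithm 1: Sharpening the anchor z**
>
> Request a 2N-hard word for K and set y := z. For each of its blocks ij in turn:
>
> 1. If ysᵢeⱼ is not live, call y a *probe*, replace z by zsᵢeⱼ, restart its DFA learner, and return.
> 2. If Link(ysᵢeⱼ, z) returns x, set y := ysᵢeⱼxz and go to the next block.
> 3. Otherwise compute a short witness (u, g) for ysᵢeⱼ and write g = ysᵢeⱼx. If gz is not live, abort. If it is, add a connector using x, which ends the epoch.
>
> If all blocks have been processed, abort.

The new anchor in Step 1 is live because ij ∈ K. In Step 3, z is a prefix of g, so gz labels one segment and a negative answer is refuted.

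Suppose all blocks are processed and no answer is refuted. We build a reader from the run of the final y, using two copies of the states of G. For each block ij, it has a transition on i that follows sᵢ from the first copy to the second. It also has a transition on j that follows eⱼxz back to the first copy, where x is the connector used. Its initial state is the one reached after the first z.

This system is deterministic. For transitions on i, this is inherited from G. Suppose j is used twice from the same state, with different connectors x and x′, where x precedes x′ in X. On the occasion when Link chose x′, it received a negative answer for x. That route labels two segments: its own run up to the common state, followed by eⱼxz from the other occasion. The answer would be refuted. So the connectors agree, and so do the successors.

The system also reads only blocks of K. If it has consecutive transitions on i and j starting in the first copy, then zsᵢ and eⱼ label two segments that meet. Thus zsᵢeⱼ was not answered negatively, and ij ∈ K.

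We have built a 2N-reader that reads a 2N-hard word, which is impossible. The last abort therefore also implies a refuted answer.

**Bounding the sharpenings.** We abort if an anchor is sharpened N + 1 times. Let z₀, z₁, … be its successive values. The kth probe has the form yₖzₖ, where yₖ may be empty. It is live, while yₖzₖ₊₁ is not.

Among the N + 1 probes, two with indices j < k have runs that are in the same state after yⱼ and yₖ, respectively. Since zⱼ₊₁ is a prefix of zₖ, the route yⱼzⱼ₊₁ labels at most two segments. Its answer is refuted.

**Bounding the anchors.** Section 6 creates an anchor with seed w only after Link(z, w) has failed for every current anchor z. When there are N + 1 anchors, number them by creation time and let wᵢ be their seeds. Compute a short witness (uᵢ, gᵢ) for the current value of each. Test gᵢ^h wⱼ for all 1 ≤ h ≤ n and all i < j whose anchors have the same start state.

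If no test succeeds, abort. Two of the N + 1 cycles start in the same state of G, and wⱼ is a prefix of gⱼ. So one of these routes labels two segments, and its answer is refuted.

If gᵢ^h wⱼ is live, let z be the value that anchor i had when anchor j was created. Then gᵢ^h = zx for some x, and Link(z, wⱼ) failed in this epoch. We add a connector using x.

**Lemma 6.** *If the requested words are 2N-hard, every abort in this section implies a refuted answer.*

## 6 CEX Analysis Component

Let uv^ω be a CEX to the conjecture. Replacing u and v by uvᵃ and vᵇ with a, b ≤ n, we may assume M(u) = M(uv) = c.

**(1) The CEX is in L.** Record the witness (u, v). Let w be the route v^κ from c, where κ exceeds the number of progress states by one. No progress state over c reads w, since it would then read v^ω. If w is not live, abort; the answer is refuted by one segment.

If Link(z, w) fails for every anchor z, create an anchor with seed w. Otherwise let x = Link(z, w) for some z. The product state reached on x lies over c, so the DFA of z rejects xw′ for some possibly empty prefix w′ of w.

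If zxw′ is live, give xw′ to the DFA learner as a CEX. If not, abort. This answer is refuted because zxw′ is a prefix of a live route.

**(2) The CEX is not in L.** Some progress state over c reads v^ω. Let it belong to the anchor z, and let s be a shortest word reaching it in the full product. The DFA of z accepts svⁿ. If zsvⁿ is not live, give svⁿ to the DFA learner as a CEX.

Otherwise let (u′, g) be its witness, and put u″ = u′gⁿzs. The word u″ fits a state of G that reads vⁿ. Two of the n + 1 states at the boundaries of vⁿ have the same P\*-component, so this state reads v^ω. Hence u″v^ω ∈ L, whereas uv^ω ∉ L and M(u″) = M(u). We confirm this with a membership query and refine M, which ends the round.

Every CEX that does not end the epoch creates an anchor or adds a row. An epoch has at most N + 1 anchors, each taking at most N + 1 values with at most t rows. A round has at most N² + 1 epochs. Together with Lemma 6, this gives the following.

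**Lemma 7.** *A round asks O(N⁴t) equivalence queries. If it aborts and the requested words were 2N-hard, it contains a refuted answer.*

## 7 From Learners to Hard Words

We now prove the converse. Suppose DCAs have a deterministic efficient learner. Choose an integer d such that, on targets with at most s ≥ 2 states, it uses at most (s + m + |Σ|)^d steps and conjectures of size at most s^d.

Put C = 5d. Given a table K with t rows, let

N = ⌊t^{1/C}⌋, J = N², s = 2ℓ(N + 1)J.

We may assume that t is large, since the finitely many smaller tables can be handled by exhaustive search. As ℓ ≤ log₂ t, we then have s^d < t − 1.

Let F ⊆ Γ^ω consist of the words in which all but finitely many blocks belong to K. It has a DCA of size poly(t), which stores the current block.

**No small family recognises F.** Consider a family (M, P, λ) with |P| < t − 1. Let Z be the set of states that lie over M(u) for some u ∈ K\* and read every word of K\*.

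Suppose Z is empty. After any prefix in K\*, we can append blocks of K until every state that was over the current leading state has failed, dealing with these states one at a time. Repeating this forever gives a word of K^ω that the family rejects.

Suppose instead that p ∈ Z. It reads the indices of at least t − 1 nonempty rows, so two of them lead to the same state. Thus p reads a block outside K and ends where some block of K would have taken it, which is again in Z. Repeating this gives an accepted word with infinitely many blocks outside K.

In neither case does the family recognise F.

**The construction.** Run the learner with an oracle for F, implemented by Lemma 1. For conjectures of size at most s^d, the answer is never "yes", and CEXs have length at most some m₀ = poly(t). Stop as soon as the learner submits a larger conjecture or exceeds (s + m₀ + t)^d steps.

No DCA with at most s states agrees with F on all lassos that occurred as queries or CEXs. For such a DCA, every answer would have been legitimate, and the learner would have violated its bounds.

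Write each of these lassos that belongs to F as uv^ω, where u is a sequence of blocks and v ∈ K⁺. Output the concatenation of all the words v^N. This takes time polynomial in t.

**The output is hard.** Suppose an N-reader A reads it. Let Q be the set of states that A reaches on sequences of blocks. For each v, a state repeats at the boundaries of v^N. Consequently, at every block boundary of v^ω, some state of Q reads the remaining infinite word.

For a map τ: {0, …, J − 1} → Q, define a DCA D_τ as follows. It keeps a counter j modulo J and the position within the current block, and it simulates A from τ(0). When A has no transition, D_τ takes a rejecting transition, increments j, and resumes from τ(j) at the next block boundary. It has at most s states. Every block outside K causes a rejecting transition, so its language is included in F.

Choose τ uniformly at random. Fix one of the words v, a block boundary in it, and a counter value, and consider a restart there. This restart and the next J − 1 use different entries of τ. Each, given the earlier ones, selects a state that reads the whole remainder with probability at least 1/N. All J therefore fail with probability at most (1 − 1/N)^J ≤ e^{−N}.

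There are only poly(t) choices of v, boundary and counter value. For large t, some τ avoids all these events. Then D_τ accepts every recorded lasso in F and rejects every other recorded lasso, which we have shown to be impossible.

**Lemma 8.** *If DCAs have a deterministic efficient learner, then (H) holds.*

The proof runs the learner only over the alphabet Γ. A learner for the binary alphabet alone would thus already solve the fingerprinting problem from the introduction.

## 8 Concluding Remarks

It remains to account for the cost of the learner. For a correct guess n, Lemmas 5 and 7 allow at most n(N² + 1) rounds, so the learner ends with the answer "yes". Let H bound the length of the hard words it receives.

We first bound the routes passed to Live. Connectors are shorter than N. Seeds, access words and experiments have length poly(n, m). So do anchors, since each sharpening appends only one word sᵢeⱼ. The routes y in Algorithm 1 have length poly(n, m, H). Elements of R influence tested routes only through short witnesses, whose periods are bounded by Lemma 4. All tested routes therefore obey one polynomial bound that does not depend on R.

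It follows that the second components in R, and all recorded periods, also obey a fixed polynomial bound. Each repair adds n pairs and increases the length of the longest first component by a polynomial amount. Apart from the construction of hard words, the total time is therefore poly(n, m, |Σ|, H).

These bounds can be enforced for any guess. We start with n = 1. We double n and start afresh if M exceeds n states, if more than N² repairs are needed for one M, or if a search or check guaranteed above fails. The final guess is less than twice the size of the target.

Thus (H) gives an efficient learner for all families, and in particular for DCAs. Lemma 8 closes the circle.

**Theorem 1.** *The following are equivalent, with efficiency as in Definition 2.*

1. *DCAs, or equivalently DBAs, have a deterministic efficient learner.*
2. *Families have a deterministic efficient learner.*
3. *Statement (H) holds.*

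Taking C = 2 and applying Lemma 2 gives bounds that need no assumption.

**Corollary 1.** *DBAs, DCAs and families of size n can be learned deterministically in time n^{O(log n)} · poly(m, |Σ|), using poly(n) equivalence queries about families of size poly(n). A randomised learner meets the same query bounds in time poly(n, m, |Σ|, log(1/δ)) with probability at least 1 − δ.*

The argument for Lemma 2 also shows that (H) follows from any polynomial-time generator with logarithmic seeds that fools read-once branching programs with inverse-polynomial error. Such generators exist if some language in E needs circuits of size 2^{Ω(k)} on inputs of length k [Impagliazzo and Wigderson, 1997]. We therefore expect all three statements of Theorem 1 to be true.

We have not proved (H). It resembles the construction of universal traversal sequences for cliques [Karloff et al., 1988], but we claim no equivalence with that problem. Lemma 8 also uses both restrictions on conjectures, their form and their size. It says nothing about learners that submit arbitrary nondeterministic automata.

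## References

[Abu Radi and Kupferman, 2022] B. Abu Radi and O. Kupferman. Minimization and canonization of GFG transition-based automata. *Logical Methods in Computer Science*, 18(3).

[Angluin, 1987] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2).

[Angluin and Fisman, 2022] D. Angluin and D. Fisman. Constructing concise characteristic samples for acceptors of omega regular languages. arXiv:2209.09336.

[Bohn et al., 2025] L. Bohn, Y. Li, C. Löding and S. Schewe. Saturation problems for families of automata. *ICALP*.

[Hellerstein et al., 1996] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43(5).

[Impagliazzo and Wigderson, 1997] R. Impagliazzo and A. Wigderson. P = BPP if E requires exponential circuits: derandomizing the XOR lemma. *STOC*.

[Karloff et al., 1988] H. Karloff, R. Paturi and J. Simon. Universal traversal sequences of length n^{O(log n)} for cliques. *Information Processing Letters*, 28(5).

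[Klivans et al., 2013] A. Klivans, P. Kothari and I. Oliveira. Constructing hard functions using learning algorithms. *CCC*.

[Kuperberg and Skrzypczak, 2015] D. Kuperberg and M. Skrzypczak. On determinisation of good-for-games automata. *ICALP*.

[Li et al., 2024] Y. Li, S. Schewe and Q. Tang. Angluin-style learning of deterministic Büchi and co-Büchi automata. *IJCAI*.

[Löding and Walukiewicz, 2025] C. Löding and I. Walukiewicz. Minimal history-deterministic co-Büchi automata: congruences and passive learning. *LICS*.

[Maler and Pnueli, 1995] O. Maler and A. Pnueli. On the learnability of infinitary regular sets. *Information and Computation*, 118(2).

[Michaliszyn and Otop, 2022] J. Michaliszyn and J. Otop. Learning infinite-word automata with loop-index queries. *Artificial Intelligence*, 307.

[Nisan, 1992] N. Nisan. Pseudorandom generators for space-bounded computation. *Combinatorica*, 12(4).

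[Rivest and Schapire, 1993] R. Rivest and R. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103(2).
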